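\documentclass[11pt,abstracton]{scrartcl}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\def\ci{\perp\!\!\!\perp}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Extremal independence and latent classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A sharp threshold for the equivalence in\\
``Extremal independence old and new'' by Kirstin~Strokorb}
\maketitle

\begin{abstract}
Strokorb showed that two complementary blocks of a max-stable vector are independent if and only if they are independent under each of the associated exceedance laws. This note determines how far the second condition can be relaxed when product measures are replaced by finite mixtures of product measures and an error in total variation is allowed. If, for some $\lambda>\pi^2$ and infinitely many $r$, every exceedance law is within $\exp(-\lambda r/\log r)$ of a mixture of $r$ products, then the blocks are independent. In each dimension, a single exponent measure with a positive continuous density shows that this fails for all $\lambda<\pi^2$.
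\end{abstract}
\vspace*{0.5cm}

We work in the framework of \cite{eh2020,s2020}. Let $\bm X$ be a max-stable vector with standard Fr\'echet margins. Its exponent measure $\Lambda$ on $\mathcal E=[0,\infty)^d\setminus\{\bm 0\}$ is homogeneous of order $-1$ and gives mass one to each set $\mathcal L^k=\{\bm z\in\mathcal E: z_k>1\}$. It need not have a density and may charge any face of $\mathcal E$. The restriction of $\Lambda$ to $\mathcal L^k$ is the law of the exceedance vector $\bm Y^k$. Fix a partition $\{1,\dots,d\}=A\cup C$ into non-empty sets. \emph{Traditional extremal independence} means $\bm X_A\ci\bm X_C$, or equivalently $\Lambda(\bm z_A\neq\bm 0,\bm z_C\neq\bm 0)=0$. By the theorem of \cite{s2020}, it holds exactly when
\begin{align*}
\bm Y^k_A\ci\bm Y^k_C\qquad\text{for } k=1,\dots,d.
\end{align*}
The reason is that a product structure on the joint exceedances is incompatible with homogeneity.

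One may ask how much less than a product structure leads to the same conclusion. To this end, consider \emph{latent class models}
\begin{align}\label{eq:lc}
\sum_{j=1}^r m_j\,\mu_j\otimes\nu_j,\qquad m_j\geq0,\quad \sum_{j=1}^r m_j=1,
\end{align}
where $\mu_j$ and $\nu_j$ are arbitrary probability measures on $[0,\infty)^A$ and $[0,\infty)^C$. Let $N^k(\eps)$ be the least $r$ for which some measure \eqref{eq:lc} has total variation distance at most $\eps$ from the law of $\bm Y^k$, with $N^k(\eps)=\infty$ if there is none. We abbreviate
\begin{align*}
N(\eps)=\max_{k}N^k(\eps)\qquad\text{and}\qquad \ell(\eps)=\log(1/\eps)\,\log\log(1/\eps).
\end{align*}
The condition of \cite{s2020} then reads $N(0)=1$. It can be weakened as follows.

\paragraph{Theorem.}
{\itshape
\begin{enumerate}[(a)]
\itemsep0mm
\item Traditional extremal independence holds if and only if
\begin{align*}
\liminf_{\eps\to0}\frac{N(\eps)}{\ell(\eps)}<\frac1{\pi^2}.
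\end{align*}
\item The constant is optimal. For every $d\geq2$ and every partition $A\cup C$ there is an exponent measure, concentrated on $(0,\infty)^d$ and with a positive continuous density there, such that
\begin{align*}
\lim_{\eps\to0}\frac{N^k(\eps)}{\ell(\eps)}=\frac1{\pi^2}\qquad\text{for } k=1,\dots,d.
\end{align*}
\end{enumerate}
}

Thus, either one class is exact, or at least $(\pi^{-2}-o(1))\ell(\eps)$ classes are needed, however weak the dependence is. Since $\ell(\eps)\sim\lambda r$ for $\eps=\exp(-\lambda r/\log r)$, the Theorem contains the statements in the abstract.

The equivalence of \cite{s2020} has been extended to non-homogeneous measures that explode at the origin in \cite[Proposition~5.1]{eis2025}, and the notion of conditional independence introduced there has been expressed through Poisson processes in \cite{br2026}. These results concern exact factorizations. In the copula literature it is well known that common families given by finitely many product terms have no tail dependence, see for instance \cite[Proposition~2]{bw2026}; infinite mixtures are used in \cite{ptmg2016} to overcome this. The closest quantitative result known to us is due to Oseledets \cite{o2007}, who gives asymptotically optimal lower bounds for separable approximations of one homogeneous function, $1/(x+y)$. Here the lower bound has to hold for every dependence structure, and the example has to attain it with non-negative terms. The tools are classical: a count of dimensions by ``time $\times$ bandwidth'' in the spirit of \cite{lp1962}, Jensen's inequality for a strip, and separation of variables by the trapezoidal rule \cite{tw2014}.

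\bigskip

We begin with the lower bound. Like the argument in \cite{s2020}, it only involves joint exceedance probabilities. For $a\in A$ and $c\in C$ write
\begin{align*}
R(x,y)=\Lambda(z_a>x,\,z_c>y),\qquad x,y>0.
\end{align*}
This function is homogeneous of order $-1$ and satisfies $0\leq R(x,y)\leq1/\max(x,y)$. The Theorem needs only the case $S=R$ of the next lemma, but the general case takes little extra effort.

\paragraph{Lemma 1.}
{\itshape Suppose that $R(1,1)>0$. Let $S$ be a function on $[1,\infty)^2$ such that, for some $K\geq1$ and $\tau\in(0,1]$,
\begin{align}\label{eq:so}
0\leq S(x,y)\leq\frac{K}{\max(x,y)}\qquad\text{and}\qquad |S(x,y)-R(x,y)|\leq\frac{K}{\min(x,y)^{1+\tau}}.
\end{align}
Let $n(\eps)$ be the least $r$ for which there are bounded Borel functions $\phi_j,\psi_j$, of any sign, with
$|S(x,y)-\sum_{j=1}^r\phi_j(x)\psi_j(y)|\leq\eps$ for all $x,y\geq1$. Then
$\liminf_{\eps\to0}n(\eps)/\ell(\eps)\geq\pi^{-2}$.}

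\begin{proof}[Proof of Lemma 1]
Fix $\delta\in(0,1/4)$ and put $\gamma=\delta^2\tau$. As $R(1,e^z)\leq\min(1,e^{-z})$, the Mellin transform
\begin{align*}
M(\zeta)=\int_\RR e^{\zeta z}R(1,e^z)\,dz
\end{align*}
is analytic for $0<\Re\zeta<1$ and bounded by $2/\delta$ for $\delta\leq\Re\zeta\leq1-\delta$. Moreover, $M(1/2)>0$. Let $\eps=e^{-L}$ and
\begin{align*}
\Omega_L=\{\omega\in\RR: |M(\delta+i\omega)|\geq e^{-\gamma L/2}\}.
\end{align*}
Writing $|\cdot|$ for Lebesgue measure, we first show that for large $L$
\begin{align}\label{eq:count}
n(e^{-L})\geq\min\Big\{L^3,\ \frac{(1-4\delta)L}{2\pi}\,|\Omega_L|\Big\}.
\end{align}

We may assume that $r=n(e^{-L})\leq L^3$. Set $G(z)=e^{\delta z}R(1,e^z)$. Then $0\leq G(z)\leq e^{-\delta|z|}$, and homogeneity gives $e^{(1-\delta)s+\delta t}R(e^s,e^t)=G(t-s)$. For $s,t\geq0$, the difference $|S-R|(e^s,e^t)$ is bounded both by $Ke^{-\max(s,t)}$ and by $Ke^{-(1+\tau)\min(s,t)}$. The geometric mean of these bounds with weights $1-\delta$ and $\delta$ yields
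\begin{align*}
\big|e^{(1-\delta)s+\delta t}S(e^s,e^t)-G(t-s)\big|\leq Ke^{-\delta\tau\min(s,t)}.
\end{align*}
Let $J=[\delta L,(1-\delta)L]$ and $H(s,t)=e^{(1-\delta)s+\delta t}\sum_{j=1}^r\phi_j(e^s)\psi_j(e^t)$. It follows that
\begin{align*}
|H(s,t)-G(t-s)|\leq e^{-\delta L}+Ke^{-\gamma L}=O(e^{-\gamma L}),\qquad s,t\in J.
\end{align*}
If $s$ lies in the smaller interval $I=[2\delta L,(1-2\delta)L]$, then the integral of $G(t-s)$ over $t\notin J$ is $O(e^{-\delta^2L})$. Therefore, uniformly in $s\in I$ and $\omega\in\RR$,
\begin{align*}
\int_JH(s,t)e^{i\omega t}\,dt=e^{i\omega s}M(\delta+i\omega)+O(Le^{-\gamma L}).
\end{align*}
Now take distinct $\omega_0,\dots,\omega_r$ that are congruent modulo $2\pi/|I|$. The functions $e^{i\omega_js}$ are orthogonal on $I$, so that
\begin{align*}
T_{jl}:=\frac1{|I|}\int_I\int_JH(s,t)e^{-i\omega_js+i\omega_lt}\,dt\,ds
=\bm 1\{j=l\}\,M(\delta+i\omega_l)+O(Le^{-\gamma L}).
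\end{align*}
Since $H$ is a sum of $r$ products, the $(r+1)\times(r+1)$ matrix $T$ is singular and hence not strictly diagonally dominant. Thus $\min_l|M(\delta+i\omega_l)|=O(L^4e^{-\gamma L})$, which is smaller than $e^{-\gamma L/2}$ for large $L$. In other words, each residue class modulo $2\pi/|I|$ contains at most $r$ points of $\Omega_L$. Integrating over the residue classes gives $|\Omega_L|\leq2\pi r/|I|$, and \eqref{eq:count} follows.

It remains to see that $\Omega_L$ cannot be small. If $f$ is bounded and continuous on $0\leq\Re\zeta\leq1$ and analytic in the interior, then
\begin{align*}
\log|f(1/2)|\leq\int_\RR\frac{\log|f(iv)|+\log|f(1+iv)|}{2\cosh(\pi v)}\,dv,
\end{align*}
see \cite[Lemma~1.3.8]{g2014}. We apply this to $f(\zeta)=(\delta/2)M(\delta+(1-2\delta)\zeta)$, for which $|f|\leq1$ and $f(1/2)>0$, and obtain
\begin{align*}
D:=\int_\RR\log^+\!\Big(\frac1{|M(\delta+i\omega)|}\Big)\exp\Big(-\frac{\pi|\omega|}{1-2\delta}\Big)\,d\omega<\infty.
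\end{align*}
If $|\omega|\leq(1-2\delta)\pi^{-1}\log L$ and $\omega\notin\Omega_L$, the integrand is at least $\gamma/2$. Hence
$|\Omega_L|\geq2(1-2\delta)\pi^{-1}\log L-2D/\gamma$, and \eqref{eq:count} gives
\begin{align*}
n(e^{-L})\geq(1-4\delta)(1-2\delta)\,\pi^{-2}L\log L-O(L).
\end{align*}
As $\delta$ was arbitrary, the claim follows.
\end{proof}

\begin{remark}
A Taylor expansion shows that $S(x,y)=\PP(X_a>x,X_c>y)$ satisfies \eqref{eq:so} with $\tau=1$. The lower bound therefore applies to the max-stable law as well, and to any tail dependent law that approaches its limit at the polynomial rate \eqref{eq:so}. Some assumption on the rate is needed. Cut each interval $[j,j+1)$, $j\geq0$, into $\lceil\log\log(j+3)\rceil$ equal cells. Let $\log U_1$ and $\log U_2$ be standard exponential, lie in the same cell, and be independent given that cell. Then $u\,\PP(U_1>ux,U_2>uy)\to1/\max(x,y)$ as $u\to\infty$, but $O(L\log\log L)$ classes achieve the error $e^{-L}$.
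\end{remark}

\begin{remark}
Familiar parametric models lie well above the threshold. With $W=Y^a_c/Y^a_a$ we have $R(1,y)=\EE\min(1,W/y)$, so that $\zeta(1-\zeta)M(\zeta)=\EE W^\zeta$. This moment equals
\begin{align*}
\exp\big(-\Gamma_{ac}\,\zeta(1-\zeta)/2\big)\qquad\text{and}\qquad
\frac{\Gamma(1-\vartheta\zeta)\,\Gamma(1-\vartheta+\vartheta\zeta)}{\Gamma(1-\vartheta)}
\end{align*}
for the H\"usler--Reiss model with $\Gamma_{ac}\in(0,\infty)$ and the logistic model with $\vartheta\in(0,1)$, respectively. Thus $|\Omega_L|$ has order $L^{1/2}$ in the first case and, by Stirling's formula, order $L$ in the second. By \eqref{eq:count}, the error $e^{-L}$ requires at least a constant multiple of $L^{3/2}$ and $L^2$ classes, respectively.
\end{remark}

The example needs a Mellin transform that decays almost as fast as Jensen's inequality permits. In addition, it has to factorize in a way that preserves positivity. For functions on $\RR$ we use the weight and the norm
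\begin{align*}
\rho(x)=\frac{e^{-|x|/2}}{1+x^2}\qquad\text{and}\qquad\|f\|=\sup_{x\in\RR}\frac{|f(x)|}{\rho(x)}.
\end{align*}
Note that $e^{|x|/2}\rho(x)$ is integrable. The convolution formula for Cauchy densities gives $\rho*\rho\leq2\pi\rho$, and so $\|f_1*f_2\|\leq2\pi\|f_1\|\,\|f_2\|$.

\paragraph{Lemma 2.}
{\itshape There is an even continuous function $g$ with $\|g\|<\infty$ and $\inf g/\rho>0$ that has the following property. For every $\theta\in(0,1)$ there are $\kappa>1/2$ and entire functions $p,g_1,g_2,\dots$, real on $\RR$, such that
\begin{enumerate}[(i)]
\itemsep0mm
\item $0<p(x)=O(e^{-\kappa|x|})$ on $\RR$, and $\inf g_1/\rho>0$;
\item $p*g_j=g_{j-1}$ for all $j\geq1$, where $g_0=g$;
\item each fixed $f\in\{p,g_1,g_2,\dots\}$ satisfies, as $L\to\infty$,
\begin{align}\label{eq:growth}
\sup_{|y|\leq L}\|f(\cdot+iy)\|\leq\exp\Big(\frac{L\log L}{\pi\theta}+O(L)\Big).
\end{align}
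\end{enumerate}
}

\begin{proof}[Proof of Lemma 2]
Write $\Sigma=\{\omega:|\Im\omega|\leq1/2\}$, $v=\Re\omega$ and $H^\vee(z)=(2\pi)^{-1}\int_\RR H(v)e^{ivz}dv$. Suppose that $H$ is even, real on $\RR$ and analytic near $\Sigma$, and that $H,H',H''$ decay faster than every exponential on $\Sigma$. Then $H^\vee$ is entire, even and real on $\RR$, and $(H'')^\vee(z)=-z^2H^\vee(z)$. Moving the path of integration to $\Im\omega=\pm1/2$, according to the sign of $\Re z$, gives
\begin{align}\label{eq:shift}
\|H^\vee(\cdot+iy)\|\leq\int_\RR\big(|H|+|H''|\big)(v+i/2)\,e^{|vy|}\,dv,\qquad y\in\RR.
\end{align}

We first define $g$. For $\eta\in[0,1]$ let
\begin{align*}
F_\eta(\omega)=\exp\big(-\omega^2-\eta\Psi(\omega)\big),\qquad
\Psi(\omega)=\frac{\sinh(\pi\omega)}{\pi\omega}=\int_0^1\cosh(\pi u\omega)\,du.
\end{align*}
For $\omega\in\Sigma$ and $u\in[0,1]$ we have $\Re\cosh(\pi u\omega)\geq\cos(\pi u/2)\cosh(\pi uv)\geq0$. Hence
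\begin{align}\label{eq:psi}
\Re\Psi(\omega)\geq\frac{e^{\pi\theta'|v|}}2\int_{\theta'}^1\cos(\pi u/2)\,du
\qquad\text{for all }\omega\in\Sigma,\ \theta'\in(0,1),
\end{align}
while $\Psi'$ and $\Psi''$ are $O(e^{\pi|v|})$ on $\Sigma$. In particular, $F_\eta$ and its first two derivatives are $O(e^{-v^2+2\pi|v|})$ on $\Sigma$, uniformly in $\eta$. By \eqref{eq:shift} and dominated convergence, $\|F_\eta^\vee-F_0^\vee\|\to0$ as $\eta\to0$. Now $F_0^\vee$ is a Gaussian density and $\rho(x-u)/\rho(x)$ is bounded away from zero for $|u|\leq1$, so $\inf(\rho*F_0^\vee)/\rho>0$. We can therefore fix $\eta>0$ such that, with $F=F_\eta$, the function
\begin{align*}
g=\rho*F^\vee
\end{align*}
satisfies $\inf g/\rho>0$. It is even and continuous, and $\|g\|<\infty$.

Next, given $\theta$, choose $1/2<\kappa<\kappa'<1/(2\theta)$. For $0<\beta\leq\alpha<\min(1,1/\kappa')$ let
\begin{align*}
Q(\omega)=\frac1{1+\alpha^2\omega^2}+\frac{\alpha}{\kappa^2+\omega^2},\qquad
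P(\omega)=Q(\omega)\,e^{-\beta\cosh(\pi\theta\omega)},\qquad p=P^\vee.
\end{align*}
On $0\leq\Im\omega\leq\kappa'$ the exponential factor is bounded by one, $Q$ is $O(|\omega|^{-2})$ at infinity, and the only pole is $i\kappa$. Consequently, for $x\geq0$,
\begin{align*}
p(x)=\frac{\alpha}{2\kappa}\,e^{-\beta\cos(\pi\theta\kappa)}e^{-\kappa x}
+\frac{e^{-\kappa'x}}{2\pi}\int_\RR P(v+i\kappa')e^{ivx}\,dv.
\end{align*}
For $\beta=0$ the same formula represents $Q^\vee(x)=e^{-|x|/\alpha}/(2\alpha)+\alpha e^{-\kappa|x|}/(2\kappa)$. By dominated convergence and symmetry, $\sup_xe^{\kappa|x|}|p(x)-Q^\vee(x)|\to0$ as $\beta\to0$. So for each $\alpha$ we can choose $\beta=\beta(\alpha)\in(0,\alpha]$ such that $p$ is as in (i).

Finally, we divide by $P$. In
\begin{align*}
\frac1{P(\omega)}=\frac{(1+\alpha^2\omega^2)(\kappa^2+\omega^2)}{\kappa^2+\alpha+(1+\alpha^3)\omega^2}\;e^{\beta\cosh(\pi\theta\omega)}
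\end{align*}
the denominator has real part at least $\kappa^2-1/4>0$ on $\Sigma$, and the exponential factor is bounded by $\exp(e^{\pi\theta|v|})$. Using \eqref{eq:psi} with some $\theta'>\theta$, we see that for each $j$ the function $F/P^j$ and its first two derivatives are $O(\exp(-e^{\pi\theta|v|}))$ on $\Sigma$, uniformly in $\alpha$. The functions
\begin{align*}
g_j=\rho*(F/P^j)^\vee
\end{align*}
are thus entire and satisfy (ii). As $\alpha\to0$, the function $F/P-F$ and its first two derivatives tend to zero pointwise on $\Sigma$. So \eqref{eq:shift} and dominated convergence give $\|g_1-g\|\to0$. Fixing a small $\alpha$ completes (i).

For (iii), let $H$ be $P$ or one of the $F/P^j$. Then $H,H',H''$ are $O(\exp(-be^{\pi\theta|v|}))$ on $\Sigma$ for some $b>0$, and
\begin{align*}
\int_\RR\exp\big(L|v|-be^{\pi\theta|v|}\big)\,dv\leq\frac2{\pi\theta}\,b^{-L/(\pi\theta)}\,\Gamma\Big(\frac L{\pi\theta}\Big).
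\end{align*}
Now \eqref{eq:growth} follows from \eqref{eq:shift} and Stirling's formula.
\end{proof}

\begin{proof}[Proof of Theorem]
Part (a) follows quickly. Under traditional extremal independence we have $\bm Y^k_C=\bm 0$ for $k\in A$ and $\bm Y^k_A=\bm 0$ for $k\in C$, as observed in \cite{s2020}. Hence $N(\eps)=1$ for all $\eps$. Otherwise, there are $a\in A$ and $c\in C$ with $\Lambda(z_a>0,z_c>0)>0$, and then $R(1,1)>0$ by homogeneity. For $k\in\{a,c\}$ and $x,y\geq1$ the set $\{z_a>x,z_c>y\}$ has probability $R(x,y)$ under the law of $\bm Y^k$, and probability $\sum_jm_j\mu_j(z_a>x)\nu_j(z_c>y)$ under \eqref{eq:lc}. Lemma~1 with $S=R$ gives
\begin{align}\label{eq:lower}
\liminf_{\eps\to0}N^k(\eps)/\ell(\eps)\geq\pi^{-2}\qquad\text{for }k\in\{a,c\}.
\end{align}

For part (b), take $g$ from Lemma~2, scaled together with the $g_j$ so that $\int e^{x/2}g(x)\,dx=1$. Let
\begin{align*}
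\xi(s,t)=e^{-(s+t)/2}g(s-t),\qquad s,t\in\RR.
\end{align*}
This density has margins $e^{-s}$ and $e^{-t}$, and $\xi(s+u,t+u)=e^{-u}\xi(s,t)$. Let $V_1,\dots,V_d$ be independent normal variables with mean $-1/2$ and variance one. We define $\Lambda$ as the image of $\xi(s,t)\,ds\,dt\otimes\PP$ under
\begin{align}\label{eq:map}
z_a=e^{s+V_a}\quad(a\in A),\qquad z_c=e^{t+V_c}\quad(c\in C).
\end{align}
Then $\Lambda$ is homogeneous of order $-1$, and $\Lambda(\mathcal L^k)=\EE e^{V_k}=1$. It is concentrated on $(0,\infty)^d$. Its density is an integral of Gaussian kernels against $\xi=O(e^{-(s+t)/2})$, and so is positive and continuous. In particular, \eqref{eq:lower} holds for every $k$.

To prove the matching upper bound, fix $\delta\in(0,1)$, put $\theta=1-\delta$, and take $\kappa,p,g_j$ from Lemma~2. In what follows $L$ is large, and implied constants may depend on $\delta$ but not on $L$, $s$, $t$ or $u$. The identity $g(s-t)=\int p(s-u)g_1(u-t)\,du$ already represents $\xi$ as a continuous mixture of products. However, the right tail of $p$ would force us to retain too many negative values of $u$. We therefore cut off this tail and compensate in the other factor.

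Let $\varphi$ be the centred normal density with variance $\delta^2L/2$, and put
\begin{align*}
w(z)=\int_{-\infty}^{2\delta L}\varphi(z-u)\,du,\qquad p_L=pw,\qquad f=p-p_L.
\end{align*}
The function $w$ is entire, maps $\RR$ into $(0,1)$, and satisfies
\begin{gather*}
1-w(x)\leq e^{-L}\quad(x\leq\delta L),\qquad w(x)\leq e^{-L}\quad(x\geq3\delta L),\\
|w(x+iy)|\leq e^{L/\delta^2}\quad(x\in\RR,\ |y|\leq L).
\end{gather*}
Fix $0<\gamma<\min(1,\kappa-1/2)$ and an integer $m\geq1/\gamma$. Using the first bound for $x\leq\delta L$ and Lemma~2(i) for $x>\delta L$, we get $\|f\|=O(e^{-\gamma L})$. Set
\begin{align*}
q=g_1+f*g_2+\dots+f^{*(m-1)}*g_m.
\end{align*}
Then $\|q-g_1\|\to0$, so $\|q\|=O(1)$ and, since $\inf g_1/\rho>0$, also $q>0$ on $\RR$. By Lemma~2(ii), the sum $p_L*q=(p-f)*q$ telescopes to $g-f^{*m}*g_m$. Hence
\begin{align}\label{eq:conv}
\|g-p_L*q\|=O(e^{-L}).
\end{align}
Both $p_L$ and $q$ are entire and obey the bound \eqref{eq:growth}.

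We now discretize the convolution. Suppose that $\psi$ is analytic on $|\Im u|<L$, tends to zero uniformly at infinity in this strip, and satisfies $\int|\psi(u+iy)|\,du\leq D$ for $|y|<L$. By \cite[Theorem~5.1]{tw2014},
\begin{align*}
\Big|h\sum_{u\in h\ZZ}\psi(u)-\int_\RR\psi(u)\,du\Big|\leq\frac{2D}{e^{2\pi L/h}-1}\qquad\text{for all }h>0.
\end{align*}
For $\psi(u)=p_L(s-u)q(u-t)$ we can take $D=\rho(s-t)\exp\{2L\log L/(\pi\theta)+O(L)\}$. Choose
\begin{align*}
h=\frac{\pi^2\theta^2}{\log L},\qquad\text{so that}\qquad\frac{2\pi L}h=\frac{2L\log L}{\pi\theta^2}.
\end{align*}
As $\theta<1$, the discretization error is at most $e^{-L}\rho(s-t)$. Consider the positive product densities
\begin{align*}
\xi_u(s,t)=h\,e^{-s/2}p_L(s-u)\cdot e^{-t/2}q(u-t),\qquad u\in h\ZZ.
\end{align*}
Since $e^{-(s+t)/2}\rho(s-t)$ is integrable over $\{s>0\}$, we conclude from \eqref{eq:conv} that $\sum_u\xi_u$ is within $O(e^{-L})$ of $\xi$ in $L^1(\{s>0\})$.

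Only the terms with $-3\delta L\leq u\leq L$ matter. Indeed, the mass of $\xi_u$ on $\{s>0\}$ is
\begin{align*}
O(1)\,he^{-u}\int_{-u}^\infty e^{-x/2}p_L(x)\,dx,
\end{align*}
and $\sum_{u\in h\ZZ,\,u>-x}he^{-u}\leq2e^x$ for all real $x$, once $h\leq1$. The terms with $u>L$ therefore have total mass $O(e^{-L})$. Those with $u<-3\delta L$ have total mass at most
\begin{align*}
O(1)\int_{3\delta L}^\infty e^{x/2}p(x)w(x)\,dx=O(e^{-L}).
\end{align*}
Thus, in $L^1(\{s>0\})$, the density $\xi$ is within $O(e^{-L})$ of a sum of at most
\begin{align*}
r_L=\frac{1+3\delta}{\pi^2\theta^2}\,L\log L+1
\end{align*}
non-negative products. By translation along the diagonal, the same holds on $\{s>-\delta L\}$ with error $O(e^{\delta L}e^{-L})=O(e^{-\theta L})$.

To return to $\bm Y^k$, let $k\in A$. In the notation of \eqref{eq:map}, the law of $\bm Y^k$ is the image of $\xi(s,t)\,ds\,dt$ under the product of the sub-probability kernels $s\mapsto\PP(\bm z_A\in\cdot\,,z_k>1)$ and $t\mapsto\PP(\bm z_C\in\cdot)$. This operation maps non-negative product measures to non-negative product measures and does not increase the variation norm. The region $\{s\leq-\delta L\}$ contributes the mass $\int_{\delta L}^\infty e^x\,\PP(V_k>x)\,dx=O(e^{-L})$. Hence the law of $\bm Y^k$ is within $O(e^{-\theta L})$, in variation norm, of a sum of at most $r_L$ non-negative product measures. Normalizing this sum at most doubles the error and produces a measure of the form \eqref{eq:lc}. Given $\eps$, we may therefore take $L=\theta^{-1}\log(1/\eps)+O(1)$, which yields
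\begin{align*}
\limsup_{\eps\to0}\frac{N^k(\eps)}{\ell(\eps)}\leq\frac{1+3\delta}{\pi^2(1-\delta)^3}.
\end{align*}
The measure $\Lambda$ does not depend on $\delta$, so we can let $\delta\to0$. As $g$ is even, the argument for $k\in C$ is the same with $s$ and $t$ interchanged.
\end{proof}

\end{document}
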